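# Sketch-Elim: Optimal Query Exponents for Sparse Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse convex optimization asks for a vector with few nonzero entries that competes with the best $s$-sparse vector in $\mathbb R^d$. Efficient methods enlarge the support by a factor proportional to the condition number $\kappa$, whereas exhaustive search needs no enlargement but visits about $d^s$ supports. We determine the first-order oracle complexity between these extremes. Fix $s$, $\kappa$ and an integer $1\le m<\kappa$. Matching the best $s$-sparse value to small constant relative accuracy with $ms$ nonzero entries takes $\widetilde\Theta(d^{k^\star})$ queries, where

$$k^\star=\left\lceil s\cdot\frac{\sqrt{\kappa m}-m}{\sqrt{\kappa m}-1}\right\rceil .$$

More generally, for each $k$ we find the best approximation ratio attainable with $\widetilde O(d^k)$ queries, and show that $o(d^{k+1})$ queries cannot improve it. This includes best subset selection with no enlargement. The upper bound comes from Sketch-Elim, a method that compresses each candidate solution to $k$ entries and shares queries among candidates with the same compressed form. The results count oracle calls, not arithmetic operations.

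## 1 Introduction

Selecting a small set of features is a basic task in statistics and machine learning. It can be written as

$$f_s^\star:=\min_{\|x\|_0\le s} f(x), \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x\in\mathbb R^d$, and the loss $f$ is smooth and strongly convex with condition number $\kappa$. Sparse optimization is NP-hard already for least squares [Natarajan, 1995]. Algorithms therefore return $ms$ nonzero entries for some *blow-up* $m\ge1$, or recover only a fraction of the optimal decrease $f(0)-f_s^\star$.

**The condition-number barrier.** Greedy selection with replacement and iterative hard thresholding reach $f_s^\star+\varepsilon$ with blow-up $O(\kappa^2)$ [Shalev-Shwartz et al., 2010; Jain et al., 2014]. Adaptive regularization achieves $O(\kappa)$ [Axiotis and Sviridenko, 2021, 2022], and optimal thresholding operators achieve any blow-up above $2\kappa-1$ [Liu and Barber, 2020]. Axiotis and Sviridenko [2021] conjectured that polynomial time requires linear dependence on $\kappa$. Under a small-set expansion hypothesis, Lin et al. [2026] ruled out every fixed sublinear power of the restricted condition number. These results locate the barrier but do not give the cost of crossing it.

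> **Question 1:** How many gradient queries are needed to match $f_s^\star$ with a blow-up $m<\kappa$?

**Partial enumeration.** The natural way to spend $d^k$ queries is to guess $k$ coordinates of the optimal support and run a fast method on the rest. For monotone submodular maximization, this strategy is optimal for every $k$ [Nemhauser and Wolsey, 1978]. For (1), even a fast method with blow-up exactly $\kappa$ would lead to the sparsity bound $k+\kappa(s-k)$. This calculation treats the guesses separately, and the next example shows what it loses.

**Example 1.** Fix a support $S$ of size $s$, and let $f(0)=0$. Suppose that for each $k$-subset $A\subset S$, our queries have established

$$f(u)\ge \tfrac12\|u\|^2-\sum_{i\in S\setminus A}u_i\qquad\text{for all $u$ supported on $S$}.$$

Each inequality bounds the decrease available on $S$ by $(s-k)/2$. Their average is $f(u)\ge\frac12\|u\|^2-(1-k/s)\sum_{i\in S}u_i$, which gives the smaller bound $(s-k)^2/(2s)$.

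Convexity thus lets different guesses reinforce each other, at least in this symmetric situation.

> **Question 2:** Can this effect be exploited for every objective, and what is the best approximation ratio attainable with about $d^k$ queries?

## 2 Contributions

Both answers are expressed through one function. For $\kappa>1$ and $q\in[0,1]$, let $\tau(q)$ be the unique positive solution of

$$\sqrt{\tau}-\frac{q}{\sqrt\tau}=\sqrt\kappa\,(1-q). \tag{2}$$

It decreases from $\tau(0)=\kappa$ to $\tau(1)=1$, and $q\le\tau(q)-\kappa(1-q)^2\le 2q$ (Appendix B).

- We prove that a randomized algorithm with $o(d^{k+1})$ queries and blow-up $m$ cannot beat the approximation ratio $m/\tau(k/s)$ by any constant. The bound is unconditional and allows dense queries.
- We design Sketch-Elim, which attains the ratio $\min\{1,m/\tau(k/s)\}-\varepsilon$ with $O(d^k\log d)$ queries, for fixed $s,\kappa,\varepsilon$. Since $\tau(q)<q+\kappa(1-q)$ for $0<q<1$, this improves on the partial-enumeration bound.
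- We deduce the exact exponent of $d$ in Question 1 for every integer blow-up. We also obtain the asymptotic exponent when $s$ grows with $d$. To our knowledge, this trade-off was not previously known.
- We extend the upper bound to arbitrary families of admissible supports.

## 3 Assumptions and Query Protocol

We write $\|\cdot\|$ for the Euclidean norm, and $x_T$ for $x$ with the entries outside $T$ set to zero. For a random vector $g$, let $\operatorname{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2$. Throughout, $s$ and $m$ are positive integers with $ms\le d$.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. The constants are known, and $\kappa=L/\mu>1$.

**Algorithm class.** An algorithm chooses points $x\in\mathbb R^d$ adaptively, possibly at random, and receives $(f(x),\nabla f(x))$. Computation between queries is unrestricted.

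**Definition 1.** Let $\Delta:=f(0)-f_s^\star$. A point $x$ has *ratio* $\rho$ if $f(0)-f(x)\ge\rho\Delta$. We denote by $Q(\rho)$ the smallest query budget with which some algorithm, for every $f$ satisfying Assumption 1, returns an $ms$-sparse point of ratio $\rho$ with probability at least $2/3$.

Ratio $1-\varepsilon$ is the same as $f(x)\le f_s^\star+\varepsilon\Delta$.

## 4 Main Results

### 4.1 Lower Bound

**Theorem 1.** Let $0\le k<s\le K\le d$ be integers, let $\eta\in(0,1)$, and put $p=(k+\eta)/s$. Consider any randomized algorithm that makes at most $Q$ queries and returns a $K$-sparse point $\hat x$. There is an $f$ satisfying Assumption 1, with $\Delta>0$, such that

$$\Pr\left[f(0)-f(\hat x)>\frac{K}{s\,\tau(p)}\,\Delta\right]\le (Q+1)\,\frac{e^s}{\eta}\left(\frac Kd\right)^{k+1}.$$

With $\mu=1$, the hard functions have the form

$$f_V(x)=\frac12\|x\|^2-\sum_{i=1}^d x_i+\max_{v\in V}\left\{\langle v,x\rangle-\frac{\|v\|^2}{2(\kappa-1)}\right\}, \tag{3}$$

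where $V$ bounds the entries of $v$ and their sum. A good support $S$ is hidden by also capping $\sum_{i\in S}v_i$. A query notices the cap only if its maximizer has mass on more than $k$ coordinates of $S$. The proof is in Appendix D.

### 4.2 Sketch-Elim Method

**Normalization.** Query the origin and let $\Gamma=\max_{|S|=s}\|(\nabla f(0))_S\|$. If $\Gamma=0$, return $0$. Otherwise replace $f$ by $x\mapsto\mu\Gamma^{-2}(f(\Gamma x/\mu)-f(0))$, which preserves sparsity and ratios. Then

$$f(x)=\langle b,x\rangle+\tfrac12\|x\|^2+h(x),\qquad \max_{|S|=s}\|b_S\|=1. \tag{4}$$

Here $b=\nabla f(0)$, and $h$ is convex and $M$-smooth with $M:=\kappa-1$, $h(0)=0$ and $\nabla h(0)=0$. Each query reveals $h$ and $\nabla h$.

**Certificates.** For a finitely supported distribution $\pi$ on $\mathbb R^d$, define

$$\ell_\pi(u):=\langle b,u\rangle+\tfrac12\|u\|^2+\mathbb E_{x\sim\pi}\big[h(x)+\langle\nabla h(x),u-x\rangle\big]+\frac{\operatorname{Var}_{x\sim\pi}(\nabla h(x))}{2M}. \tag{5}$$

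This is a lower bound on $f(u)$ (Lemma 1). If $\pi$ is supported on queried points, it can be computed without querying $u$.

**Parameters.** Given an integer $0\le k<s$ and $\varepsilon\in(0,1)$, set

$$q=\frac ks,\quad t=\max\{m,\tau(q)\},\quad \rho=\frac mt,\quad \zeta=\frac{\varepsilon}{4\kappa},\quad N=\left\lceil\frac\kappa\zeta\right\rceil,\quad a=\frac{\sqrt\varepsilon}{2\kappa\sqrt s}.$$

The candidate set $U$ consists of the $s$-sparse vectors in $a\mathbb Z^d$ of norm at most one. A candidate is *rainbow* under a coloring $\chi:[d]\to\mathbb Z_s$ if its nonzero coordinates have distinct colors.

**Algorithm 1 (Sketch-Elim).** Start with $F=U$. While $F\ne\emptyset$, perform the following round.

1. Choose a coloring $\chi$ whose set $D\subseteq F$ of rainbow candidates satisfies $|D|\ge e^{-s}|F|$.
2. For $j\in\mathbb Z_s$, let $T_j=\chi^{-1}(\{j+1,\dots,j+k\})$. The *sketches* of $u\in D$ are the $s$ pairs $(j,u_{T_j})$.
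3. For each distinct sketch, repeat the following $N$ times, independently. Draw $u_1$ uniformly from the members of $D$ with that sketch, draw $u_2,\dots,u_m$ independently and uniformly from $D$, and query $(u_1+\dots+u_m)/t$.
4. Let $\hat x$ be the best point queried so far. For $u\in D$, let $\pi_u$ be the empirical distribution of the $sN$ queries made for its sketches in this round.
5. Delete from $F$ every $u\in D$ with $\rho\,\ell_{\pi_u}(u)\ge f(\hat x)-\zeta$.

When $F$ is empty, return $\hat x$.

Step 1 is possible because a uniformly random coloring makes each candidate rainbow with probability at least $s!/s^s\ge e^{-s}$. Every query is $ms$-sparse. In the remaining case $k=s$, the method simply queries all of $U$.

### 4.3 Query Upper Bound

**Theorem 2.** Let Assumption 1 hold, $0\le k\le s$, and $\varepsilon\in(0,1)$. The output of Sketch-Elim is $ms$-sparse and has ratio

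$$\min\left\{1,\frac{m}{\tau(k/s)}\right\}-\varepsilon .$$

For every $\beta\in(0,1/2]$, with probability at least $1-\beta$ the number of queries is

$$O\left(\binom dk\left(\frac{30\kappa}{\sqrt\varepsilon}\right)^{s}\frac{s^2\kappa^4}{\varepsilon^2}\log\frac{\kappa d}{\varepsilon\beta}\right),$$

where the hidden constant is absolute.

The proof is in Appendix C. To combine the two theorems, note that (2) gives

$$\tau^{-1}(r)=\frac{\sqrt{\kappa r}-r}{\sqrt{\kappa r}-1},\qquad 1\le r\le\kappa .$$

**Corollary 1.** Fix $\kappa$, an integer $1\le m<\kappa$, and $\rho\in(m/\kappa,1)$. Put $q_\rho=\tau^{-1}(m/\rho)$.

1. If $s$ is fixed and $sq_\rho$ is not an integer, then $Q(\rho)$ is $\Omega(d^{\lceil sq_\rho\rceil})$ and $O(d^{\lceil sq_\rho\rceil}\log d)$.
2. If $s$ is fixed, then for every sufficiently small fixed $\varepsilon>0$, $Q(1-\varepsilon)$ is $\Omega(d^{k^\star})$ and $O(d^{k^\star}\log d)$, where $k^\star=\lceil s\,\tau^{-1}(m)\rceil$.
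3. If $s\to\infty$ and $d/s\to\infty$, then $Q(\rho)=\binom ds^{q_\rho+o(1)}$.

**No blow-up.** For $m=1$, the optimal ratio with $\widetilde O(d^k)$ queries is $1/\tau(k/s)$. At $k=0$ this is the ratio $1/\kappa$ of one thresholded gradient step from the origin. At $k=s/2$ and large $\kappa$, it is about $4/\kappa$. A ratio sufficiently close to one requires $\Omega(d^s)$ queries for every $\kappa>1$.

**Moderate blow-up.** For $\kappa=8$ and $m=2$, the exponent is $\lceil 2s/3\rceil$. The partial-enumeration calculation gives $\lceil 6s/7\rceil$.

**The barrier.** If $K/s$ is any fixed number below $\kappa$, Theorem 1 gives a lower bound of $(d/s)^{\Omega(s)}$ queries for small constant $\varepsilon$ and large $d/s$. The hard functions have restricted condition number at most $\kappa$ at every sparsity level. The black-box analogue of the conjecture of Axiotis and Sviridenko follows. It is incomparable with the result of Lin et al. [2026], which concerns running time on explicit least-squares instances.

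**Key theoretical challenges.** The surviving candidates have none of the symmetry of Example 1. A sketch may determine some candidates completely and say almost nothing about others. The map $u\mapsto u_{T_j}$ is a block version of the Rand-$K$ compressor [Stich et al., 2018], so it leaves a fraction $1-q$ of the squared norm unexplained on average. Used in our argument, that contraction property alone gives only the linear bound $q+\kappa(1-q)$. The improvement comes from the fact that *each coordinate* is reproduced exactly in a fraction $q$ of the sketches.

**Key steps of the proof.** Resampling a candidate given a random sketch defines a self-adjoint Markov operator. Lemma 2 converts the coordinatewise property into a spectral inequality for this operator. Lemma 3 then shows that $\rho$ times the average certificate is at least the average value of a query. Lemma 4 concludes that each round deletes, in expectation, a fraction of the candidates that does not depend on $d$.

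## 5 Extension to Structured Supports

Applications often restrict the support further, for example to a subtree or a connected subgraph. Let $\mathcal S$ be any known nonempty family of $s$-subsets of $[d]$. Define $f_s^\star$, $\Delta$, $\Gamma$ and $U$ using only supports contained in members of $\mathcal S$, and take the maximum in (4) over $\mathcal S$.

**Theorem 3.** With these definitions, Theorem 2 holds for every $\mathcal S$, and the output is supported on a union of $m$ members of $\mathcal S$.

For $m=1$, the output therefore satisfies the original structural constraint. Appendix C proves this general version.

## 6 Limitations and Future Work

Sketch-Elim maintains about $d^s$ candidates, so it saves queries but not computation. Whether the same exponents are attainable in running time is open. The upper bound uses global smoothness and strong convexity, and we do not claim it under restricted versions of these assumptions. The bounds match when the output sparsity $K$ is a multiple of $s$. For other $K$, Theorem 1 still applies, but Theorem 2 must be used with $m=\lfloor K/s\rfloor$. Finally, we have not optimized the dependence on $\varepsilon$, and we do not know whether the factor $\log d$ is needed.

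## Appendix A. Additional Related Work

Greedy selection attains ratio $1-e^{-m/\kappa}$ through weak submodularity [Das and Kempe, 2011; Elenberg et al., 2018]. Without a bound on conditioning, sparse regression is hard to approximate [Foster et al., 2015], and there is conditional evidence against beating exhaustive search [Gupte and Vaikuntanathan, 2021]. The result closest in form to ours is the query hierarchy of Nemhauser and Wolsey [1978], whose hidden-set principle also underlies Theorem 1.

The upper bound uses three classical devices: color coding [Alon et al., 1995], sparsification by averaging independent samples, due to Maurey [Pisier, 1981], and projection of a symmetric statistic onto its first-order terms [Hoeffding, 1948].

## Appendix B. Properties of $\tau$

Let $H(t,q)=\sqrt t-q/\sqrt t-\sqrt\kappa(1-q)$. This function is strictly increasing in $t>0$, and strictly increasing in $q$ when $t\ge1$. Also $H(1,q)<0$ for $q<1$, and $H(1,1)=H(\kappa,0)=0$. Hence $\tau$ is a continuous, strictly decreasing bijection from $[0,1]$ to $[1,\kappa]$.

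Squaring (2) gives $\tau-\kappa(1-q)^2=2q-q^2/\tau\in[q,2q]$.

Let $q<1$ and $t\ge 1$. Then $t\ge\tau(q)$ is equivalent to $(t-q)^2\ge\kappa t(1-q)^2$. The identity $(t-q)^2=(t-1)(t-q^2)+t(1-q)^2$ therefore gives

$$t\ge\tau(q)\quad\Longleftrightarrow\quad M\,\frac{(1-q)^2}{t-q^2}\le 1-\frac1t, \tag{6}$$

and equality on one side is equivalent to equality on the other.

For $0<q<1$ and $t=q+\kappa(1-q)=1+M(1-q)$, the right side of (6) reduces to $(1-q)t\le t-q^2$, which holds strictly. Thus $\tau(q)<q+\kappa(1-q)$.

## Appendix C. Query Upper Bound for Sketch-Elim

We work with the normalized function (4) and a general family $\mathcal S$.

**Lemma 1.** For all $\pi$ and $u$, we have $\ell_\pi(u)\le f(u)$.

*Proof.* A convex $M$-smooth function on $\mathbb R^d$ satisfies [Nesterov, 2004, Theorem 2.1.5]

$$h(u)\ge h(x)+\langle\nabla h(x),u-x\rangle+\frac1{2M}\|\nabla h(u)-\nabla h(x)\|^2 .$$

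Average over $x\sim\pi$, and use $\mathbb E\|c-g\|^2\ge\operatorname{Var}(g)$ for any fixed vector $c$. ∎

Fix a round, with its sets $D$ and $T_j$. Assume $k<s$, so that $q<1<t$. Let $\mathcal H$ be the finite-dimensional space of functions $D\to\mathbb R^d$, with inner product

$$\langle\phi,\phi'\rangle_D=\frac1{|D|}\sum_{u\in D}\langle\phi(u),\phi'(u)\rangle .$$

Let $(P_j\phi)(u)$ be the average of $\phi$ over the members of $D$ that agree with $u$ on $T_j$. Each $P_j$ is an orthogonal projection. Therefore $P=\frac1s\sum_jP_j$ is self-adjoint with spectrum in $[0,1]$, and it preserves averages over $D$. Let $\bar u$ be the mean of $D$, and define $w\in\mathcal H$ by $w(u)=u-\bar u$.

**Lemma 2.** Let $\psi(p)=(1-p)^2/(t-p^2)$. Then $\langle w,\psi(P)w\rangle_D\le\psi(q)\|w\|_D^2$.

*Proof.* Put $r_j=(I-P_j)w$. The vector $r_j(u)$ vanishes on $T_j$, and every coordinate lies in exactly $k$ of the sets $T_j$. For each $u$ and each coordinate $i$, Cauchy–Schwarz over the other $s-k$ indices gives

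$$\Big(\frac1s\sum_j [r_j(u)]_i\Big)^2\le(1-q)\,\frac1s\sum_j [r_j(u)]_i^2 .$$

Sum over $i$, average over $u$, and use $\|r_j\|_D^2=\langle w,(I-P_j)w\rangle_D$. This gives $\|(I-P)w\|_D^2\le(1-q)\langle w,(I-P)w\rangle_D$, or equivalently

$$\langle w,(I-P)(qI-P)w\rangle_D\le0. \tag{7}$$

For $p\in[0,1)$, direct expansion gives

$$\psi(p)-\psi(q)=\frac{(q-p)\big[(1-p)(t-q)+(1-q)(t-p)\big]}{(t-p^2)(t-q^2)}=(1-p)(q-p)\Lambda(p),$$

where

$$\Lambda(p)=\frac{t-q+(1-q)\big(1+\frac{t-1}{1-p}\big)}{(t-p^2)(t-q^2)} .$$

The function $\Lambda$ is positive and increasing on $[0,1)$. So $(q-p)\Lambda(p)\le(q-p)\Lambda(q)$, and

$$\psi(p)\le\psi(q)+\Lambda(q)(1-p)(q-p).$$

By continuity this also holds at $p=1$. Expand $w$ in an eigenbasis of $P$, apply this inequality to each eigenvalue, and use (7). ∎

Now consider the following experiment. Draw $u\in D$ and $j\in\mathbb Z_s$ independently and uniformly. Generate $u_1,\dots,u_m$ and $x=(u_1+\dots+u_m)/t$ as in Step 3 for the sketch $(j,u_{T_j})$. Marginally, $u_1,\dots,u_m$ are independent and uniform on $D$. Let $\nu_u$ be the conditional law of $x$ given $u$, and let $\nu$ be its marginal law.

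**Lemma 3.** We have $\rho\,\mathbb E\,\ell_{\nu_u}(u)\ge\mathbb Ef(x)$.

*Proof.* Write $g=\nabla h(x)$ and $\bar g=\mathbb Eg$. Define $v\in\mathcal H$ by $v(z)=\mathbb E[g\mid u_1=z]-\bar g$. Since $g$ is symmetric in $u_1,\dots,u_m$, conditioning on any other $u_l$ gives the same function.

The random vectors $v(u_1),\dots,v(u_m)$ are centered and independent. Moreover, $g-\bar g-\sum_l v(u_l)$ is orthogonal in $L^2$ to each of them. Hence

$$\operatorname{Var}(g)\ge m\|v\|_D^2=\rho t\|v\|_D^2. \tag{8}$$

Given $u_1$, the vectors $g$ and $u$ are independent. So $\mathbb E[g\mid u]=\bar g+(Pv)(u)$, which yields

$$\mathbb E\operatorname{Var}(g\mid u)=\operatorname{Var}(g)-\|Pv\|_D^2,\qquad \mathbb E\langle g,u\rangle=\langle\bar g,\bar u\rangle+\langle v,Pw\rangle_D. \tag{9}$$

By symmetry and independence,

$$\mathbb E\langle g,x\rangle=\rho\big(\langle\bar g,\bar u\rangle+\langle v,w\rangle_D\big),\qquad \mathbb Ex=\rho\bar u,\qquad \mathbb E\|x\|^2=\rho^2\|\bar u\|^2+\frac\rho t\|w\|_D^2. \tag{10}$$

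Consider

$$E:=\rho\,\mathbb E\,\ell_{\nu_u}(u)+(1-\rho)\,\ell_\nu(0)-\mathbb Ef(x).$$

Lemma 1 gives $\ell_\nu(0)\le f(0)=0$, and $\rho\le1$. It therefore suffices to prove $E\ge0$. On substituting (4) and (5), the terms containing $b$ and $h(x)$ cancel. Using (8)–(10) and $\mathbb E\|u\|^2=\|\bar u\|^2+\|w\|_D^2$, we obtain

$$\begin{aligned}
E&=\tfrac12\big(\rho\,\mathbb E\|u\|^2-\mathbb E\|x\|^2\big)+\rho\,\mathbb E\langle g,u\rangle-\mathbb E\langle g,x\rangle+\frac{\operatorname{Var}(g)-\rho\|Pv\|_D^2}{2M}\\
&\ge\rho\left[\frac12\Big(1-\frac1t\Big)\|w\|_D^2-\langle v,(I-P)w\rangle_D+\frac{\langle v,(tI-P^2)v\rangle_D}{2M}\right].
\end{aligned}$$

Since $t>1$, the operator $tI-P^2$ is positive definite. The minimum over $v\in\mathcal H$ of the last two terms is $-\frac M2\langle w,\psi(P)w\rangle_D$. Lemma 2 and (6) now give

$$E\ge\frac\rho2\Big(1-\frac1t-M\psi(q)\Big)\|w\|_D^2\ge0. \qquad ∎$$

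**Lemma 4.** Conditionally on the past, a round deletes in expectation at least $\alpha|F|$ candidates, where $\alpha=e^{-s}\varepsilon/(24\kappa^2)$.

*Proof.* Fix $u\in D$. The measure $\pi_u$ is formed from $sN$ independent points, and its expectation is $\nu_u$. Every query satisfies $\|x\|\le m/t\le1$, so $\|\nabla h(x)\|\le M$.

Write the variance in (5) as a second moment minus a squared mean. The squared mean is then the only term that is not affine in $\pi$. Consequently,

$$\mathbb E\,\ell_{\pi_u}(u)=\ell_{\nu_u}(u)-\frac{\operatorname{Var}\big(\mathbb E_{x\sim\pi_u}\nabla h(x)\big)}{2M}\ge\ell_{\nu_u}(u)-\frac{M}{2sN}\ge\ell_{\nu_u}(u)-\frac\zeta2 .$$

Now let $u$ be uniform on $D$, independently of the queries, and set

$$Y=\rho\,\ell_{\pi_u}(u)-f(\hat x)+\zeta .$$

Since $f(\hat x)\le\mathbb E_{x\sim\pi_u}f(x)$, Lemma 3 gives $\mathbb EY\ge\zeta/2$.

Every candidate satisfies $|\langle b,u\rangle|\le1$, and hence so does every query. Thus $\ell_{\pi_u}(u)\le f(u)\le1+\kappa/2$ and $f(\hat x)\ge\langle b,\hat x\rangle\ge-1$, which gives $Y\le3\kappa$. It follows that $\Pr[Y\ge0]\ge\zeta/(6\kappa)$. The event $Y\ge0$ is exactly the deletion rule, and $|D|\ge e^{-s}|F|$. ∎

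**Proof of Theorems 2 and 3.**

*Accuracy.* Choose $S\in\mathcal S$ with $\|b_S\|=1$. Smoothness gives $f(-b_S/\kappa)\le-1/(2\kappa)$, so $\Delta\ge1/(2\kappa)$ and $\zeta\le\varepsilon\Delta/2$.

Let $u^\star$ be optimal, with support inside $S^\star\in\mathcal S$. The gradient $\nabla f(u^\star)$ vanishes on $S^\star$, so strong convexity gives

$$\|u^\star\|^2\le\langle\nabla f(u^\star)-b,u^\star\rangle=-\langle b,u^\star\rangle\le\|u^\star\|.$$

Rounding the entries of $u^\star$ toward zero therefore produces some $u^\circ\in U$ with

$$f(u^\circ)\le-\Delta+\frac{\kappa sa^2}2\le-\Delta+\frac{\varepsilon\Delta}4 .$$

This proves the ratio for $k=s$. For $k<s$, the candidate $u^\circ$ is deleted before the method stops. At that moment, Lemma 1 gives

$$f(\hat x)\le\rho f(u^\circ)+\zeta\le-(\rho-\varepsilon)\Delta,$$

and $f(\hat x)$ never increases afterwards.

*Number of queries.* The cubes of side $a$ centered at the points of $a\mathbb Z^s$ in the unit ball have disjoint interiors. They lie in the ball of radius $1+a\sqrt s/2\le5/4$. The unit ball has volume at most $(2\pi e/s)^{s/2}$, so there are at most $B=(11\kappa/\sqrt\varepsilon)^s$ such points. Hence $|U|\le\binom dsB$, which settles $k=s$.

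Let $k<s$. For a rainbow candidate, $u_{T_j}$ is a $k$-sparse grid vector of norm at most one. A round therefore makes at most $sN\binom dkB$ queries. By Lemma 4 and Markov's inequality, $F$ is nonempty after $n$ rounds with probability at most $|U|e^{-\alpha n}$. Take $n=\lceil\alpha^{-1}\log(|U|/\beta)\rceil$. The stated bound follows from $N=O(\kappa^2/\varepsilon)$, $\log|U|\le s\log(11\kappa d/\sqrt\varepsilon)$ and $11e<30$. ∎

## Appendix D. Lower Bound for Randomized Algorithms

**Proof of Theorem 1.** By scaling, assume $\mu=1$. Write $M=\kappa-1$ and $\tau=\tau(p)>1$.

**Step 1: the functions.** Set

$$y=\frac{\tau-p}{\tau-p^2}\in(0,1],\qquad\delta=\frac{My}{\kappa}.$$

For each $s$-subset $S\subseteq[d]$, define

$$V_0=\Big\{v\in[0,\delta]^d:\sum_iv_i\le K\delta\Big\},\qquad V_S=\Big\{v\in V_0:\sum_{i\in S}v_i\le(k+\eta)\delta\Big\}.$$

Let $f_0$ and $f_S$ be the corresponding functions (3). The maximum in (3) is the conjugate of a closed $1/M$-strongly convex function. It is therefore convex and $M$-smooth, and its gradient is the unique maximizer. All these functions satisfy Assumption 1 and vanish at the origin.

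Let $v(x)$ be the maximizer over $V_0$. Say that $x$ *reveals* $S$ if $v(x)\notin V_S$. If $x$ does not reveal $S$, then $f_S$ and $f_0$ have the same value and gradient at $x$.

**Step 2: the gap.** Define

$$c(z)=\frac12\Big(1-\frac{Mz}\kappa\Big)^2+\frac1{2M}\Big(\frac{Mz}{\kappa}\Big)^2=\frac{1+M(1-z)^2}{2\kappa}.$$

Let $x$ be supported in a set $R$ of size $K$. Taking $v=\delta\mathbf 1_R$ in (3) gives

$$f_0(x)\ge\sum_{i\in R}\Big(\frac{x_i^2}2-(1-\delta)x_i-\frac{\delta^2}{2M}\Big)\ge-Kc(y). \tag{11}$$

Next let $r=1-p\delta$. For $v\in V_S$, let $\bar v\le p\delta$ be its average entry on $S$. Then

$$\langle v,r\mathbf 1_S\rangle-\frac{\|v\|^2}{2M}\le s\Big(r\bar v-\frac{\bar v^2}{2M}\Big)\le s\Big(rp\delta-\frac{p^2\delta^2}{2M}\Big).$$

The last step uses $p\delta\le Mr$, which is equivalent to $py\le1$. Hence

$$f_S(r\mathbf 1_S)\le-s\Big(\frac{r^2}2+\frac{p^2\delta^2}{2M}\Big)=-s\,c(py).$$

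We have $1-y=p(1-p)/(\tau-p^2)$ and $1-py=\tau(1-p)/(\tau-p^2)$. The equality case of (6) then gives

$$2\kappa\big(c(py)-\tau c(y)\big)=\frac{M\tau(1-p)^2}{\tau-p^2}-(\tau-1)=0 .$$

So the optimal decrease of $f_S$ satisfies $\Delta\ge s\tau c(y)>0$. By (11), every $K$-sparse $x$ that does not reveal $S$ satisfies

$$f_S(0)-f_S(x)\le Kc(y)\le\frac K{s\tau}\Delta. \tag{12}$$

**Step 3: a fixed point rarely reveals $S$.** Fix $x$ and put $z=v(x)/\delta\in[0,1]^d$, so that $\sum_iz_i\le K$. Define

$$W(S)=\sum_{A\subseteq S,\ |A|=k+1}\ \prod_{i\in A}z_i .$$

Let $Z$ be a sum of independent Bernoulli variables with means $z_i$, $i\in S$. Since $\binom n{k+1}\ge n-k$ for all integers $n\ge0$,

$$W(S)=\mathbb E\binom Z{k+1}\ge\sum_{i\in S}z_i-k .$$

Thus $W(S)>\eta$ whenever $x$ reveals $S$.

A uniformly random $S$ contains a given $(k+1)$-set with probability at most $(s/d)^{k+1}$. Therefore

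$$\mathbb E_SW(S)\le\Big(\frac sd\Big)^{k+1}\frac{K^{k+1}}{(k+1)!}\le e^s\Big(\frac Kd\Big)^{k+1}.$$

By Markov's inequality, $x$ reveals $S$ with probability at most $\eta^{-1}e^s(K/d)^{k+1}$.

**Step 4: adaptivity.** Fix the algorithm's random seed and run it on $f_0$. Its queries and output form at most $Q+1$ points that do not depend on $S$. If none of them reveals $S$, then by induction the run on $f_S$ is identical, and its output satisfies (12).

A union bound and Step 3 show that (12) fails with probability at most $(Q+1)\eta^{-1}e^s(K/d)^{k+1}$ over $S$. Averaging over the seed, the same bound holds for at least one fixed $S$. ∎

## Appendix E. Proof of Corollary 1

We use Theorem 2 with $\beta=1/3$, stopping the method when its query bound is reached.

*Part 1.* Let $k=\lceil sq_\rho\rceil$, so that $k-1<sq_\rho<k\le s$. Then $\min\{1,m/\tau(k/s)\}>\rho$, and Theorem 2 with a small fixed $\varepsilon$ gives the upper bound. For the lower bound, apply Theorem 1 with $k-1$ in place of $k$, with $K=ms$, and with $\eta=(sq_\rho-k+1)/2$. Then $p<q_\rho$, so $m/\tau(p)<\rho$. Success with probability $2/3$ forces $Q=\Omega(d^k)$.

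*Part 2.* As $\rho\uparrow1$, the quantity $sq_\rho$ increases strictly to $s\tau^{-1}(m)$. It thus lies in $(k^\star-1,k^\star)$ for all $\rho$ sufficiently close to one, and Part 1 applies.

*Part 3.* In this regime, $\log\binom ds=(1+o(1))\,s\log(d/s)$.

Fix $\varepsilon\in(0,1-\rho)$ and use Theorem 2 with $k=\lceil sq_{\rho+\varepsilon}\rceil$. Since $\binom dk\le e^s(d/s)^k$, we get $\log Q(\rho)\le(q_{\rho+\varepsilon}+o(1))\,s\log(d/s)$.

Fix $q'\in(0,q_\rho)$ and use Theorem 1 with $K=ms$, $k=\lfloor sq'\rfloor-1$ and $\eta=1/2$. This gives $\log Q(\rho)\ge(q'-o(1))\,s\log(d/s)$.

Letting $\varepsilon\downarrow0$ and $q'\uparrow q_\rho$ completes the proof. ∎
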